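\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,indentfirst,latexsym}

\def\tr{{\rm Tr}}
\def\Sp{{\rm Sp}\,}
\def\ran{{\rm ran}}
\def\sr{\sqrt\rho}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Lower bounds for non-differentiable quantum models\\ from a single square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tsuda and Matsumoto bounded the Mean Square Error (MSE) of unbiased quantum
estimators by means of differences of density operators.
Their main theorem consists of a symmetric bound, its comparison with a right
bound, and a description of the measurements which attain equality.
We obtain all three by integrating one operator square against a measurement.
The proof needs neither a reduction of measurements to observables nor a
classical lower bound, and it covers continuous outcomes and unbounded
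operators.
The same square gives the bounds for higher order differences and for vector
valued parameters.
\end{abstract}

\section{Introduction}

The quantum Cram\'er-Rao inequality (\cite{helstrom,holevo}) requires the state,
and the quantity to be estimated, to be differentiable in the parameter.
Tsuda and Matsumoto (\cite{tm}) removed this requirement.
Their main theorem, the Quantum Hammersley-Chapman-Robbins-Kshirsagar (QHCRK)
inequality, has the form
\[
 V\ \ge\ v^2/J^S\ \ge\ v^2/J^R ,
\]
and it also identifies the measurements which attain the first bound.
Here $V$ is the MSE and $v$ is a difference quotient of the estimated function.
The numbers $J^S$ and $J^R$ are built from difference versions of the Symmetric
and the Right Logarithmic Derivative (SLD and RLD).

Two routes to these bounds are in use.
The first (\cite{tm,tsuda}) shows that a measurement can be replaced by an
observable with no larger MSE, and applies the Schwarz inequality to that
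observable. In \cite{tm}, a third positivity argument then gives $J^S\le J^R$.
To obtain the equality condition for all measurements, one must in addition
determine when the replacement loses nothing, a point which \cite{tm} does not
treat.
The second route (\cite{gs,rnags}, after \cite{bc}) proves a classical bound for
the distribution of the outcome, and then bounds the classical information by
another Schwarz inequality for each outcome.

Our aim is to replace these chains of inequalities by one identity.
Let $\rho$ be the true state, $D$ the difference quotient of the states, and $x$
the error of the estimate.
The SLD and the RLD both satisfy $\rho L+L^\dagger\rho=2D$.
Hence, for an unbiased measurement $M$ and a real number $c$,
\begin{equation}\label{eq:idea}
 V-2cv+c^2J=\int\tr\big((x-cL)^\dagger\rho\,(x-cL)\,M(dx)\big)\ \ge\ 0 .
\end{equation}
The choice $c=v/J$ gives both bounds on $V$.
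For the SLD, the integral vanishes exactly when $M$ is the spectral measure of
$cL^S$, and this is the equality condition.
For the RLD, with $c=1$ and with the spectral measure of $L^S$ in place of $M$,
the integral equals $J^R-J^S$, and this is the comparison.

The ingredients have a history.
The closest work is that of Hayashi (\cite[Sections 5 and 6]{hayashi}).
For smooth models, he used $(x-L)\rho(x-L)$ with self-adjoint $L$ to produce a
feasible point of a dual linear program, and observed that it integrates to zero
against the spectral measure of $L$.
The SLD case of (\ref{eq:idea}) is his device with a difference in place of the
derivative; a similar square is familiar from Bayesian estimation
(\cite{personick,helstrom}).
For self-adjoint $L$, the integral is also Ozawa's mean square noise, and the
criterion for its vanishing in a faithful state is due to him (\cite{ozawa}).
We give a direct proof of that criterion by resolvents.
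Non-hermitian solutions of $\rho L+L^\dagger\rho=2D$ occur in the purification
approach to Fisher information (\cite{fi}), and in \cite{rnags} the order of the
two bounds is deduced from the attainability of the SLD bound.
What we add is the observation that one square, with $L$ not required to be
hermitian, proves the whole theorem.

Section \ref{sec:pre} fixes the setting, and Section \ref{sec:ineq} states the
inequalities.
Section \ref{sec:ex} gives two examples which explain details of the statements.
The proofs, in Section \ref{sec:proof}, do not depend on the examples.
Section \ref{sec:discuss} reviews what has been gained.

\section{Preliminaries}\label{sec:pre}

\subsection{Classical estimation theory}

Let $p$ be the true probability density and let $pl$ be a difference quotient of
the densities. The error $x$ of an unbiased estimator satisfies $\int xlp=v$.
With $J=\int l^2p$ we therefore have
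\[
 V-2cv+c^2J=\int(x-cl)^2p\ge0 .
\]
At $c=v/J$ this is the inequality of Hammersley, Chapman and Robbins
(\cite{hammersley,cr}).
Formula (\ref{eq:idea}) is the same computation, with the state placed between
the two factors of the square.

\subsection{Quantum estimation theory}

A {\it model} is a family $\{\rho_\theta;\theta\in\Theta\}$ of density operators
on a separable Hilbert space $\cal H$, with $\Theta\subset\mathbb R$.
We fix the true value $\theta$ and write $\rho=\rho_\theta$.
As in \cite{tm}, we assume $\rho>0$, so that the range $\ran\sr$ is dense.

An {\it estimator} of a real function $g$ is a positive operator valued measure
(POVM) $M$ on $\mathbb R$. Its MSE is
\[
 V_\theta(M)=\int(\gamma-g(\theta))^2\,\tr(\rho M(d\gamma)).
\]

\begin{definition}\rm
We call $M$ {\it unbiased} if, for all $\eta\in\Theta$, the integral
$\int\gamma\,\tr(\rho_\eta M(d\gamma))$ converges absolutely and equals $g(\eta)$.
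\end{definition}

\begin{definition}\rm
For a hermitian trace class operator $D$, the {\it SLD} $L^S$, which is
self-adjoint, and the {\it RLD} $L^R$ are given by
\begin{equation}\label{eq:ld}
 D=\tfrac12(\rho L^S+L^S\rho),\qquad D=\rho L^R .
\end{equation}
We put $J^S=\tr(\rho(L^S)^2)$ and $J^R=\tr(\rho L^R(L^R)^\dagger)$.
\end{definition}

Following \cite[Definition 4]{tm}, we take these operators to exist and to be
uniquely determined by (\ref{eq:ld}).
We may suppose that $J^S$ and $J^R$ are finite whenever we use
them.\footnote{A bound with infinite denominator is zero. If $J^S=\infty$ then
also $J^R=\infty$, since in an eigenbasis of $\rho$ with eigenvalues $p_j$ these
numbers are $\sum2|D_{jk}|^2/(p_j+p_k)$ and $\sum|D_{jk}|^2/p_j$.}
This means that $B^S=L^S\sr$ and $B^R=(L^R)^\dagger\sr$ are Hilbert-Schmidt
operators.
If $L$ is unbounded, $L^\dagger\rho$ and $\rho L$ stand for $B\sr$ and
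$\sr B^\dagger$. In both cases we have
\begin{equation}\label{eq:B}
 B\sr+\sr B^\dagger=2D,\qquad \tr(BB^\dagger)=J .
\end{equation}

\begin{remark}\label{rem:core}\rm
Uniqueness is used only for the equality condition, and only through the fact
that $\ran\sr$ is a core of $L^S$. For bounded $L^S$ this is automatic.
In general, every self-adjoint extension of $L^S|_{\ran\sr}$ solves
(\ref{eq:ld}), and a symmetric operator with exactly one self-adjoint extension
is essentially self-adjoint (\cite[Section X.1]{rs}).
\end{remark}

\section{Inequalities for non-differentiable models}\label{sec:ineq}

\subsection{A model with a scalar parameter}

For $\delta\ne0$ and a real number $t$, put
\[
 \Delta^t_\delta f(\theta)=\frac{f(\theta+t\delta)-f(\theta-(1-t)\delta)}{\delta}.
\]
All points which occur in a difference are assumed to lie in $\Theta$.
The main theorem is the following QHCRK inequality.

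\begin{theorem}[{\cite[Theorem 1]{tm}}]\label{th:main}
Let $L^S$, $J^S$ and $J^R$ belong to $D=\Delta^t_\delta\rho_\theta$, and let
$v=\Delta^t_\delta g(\theta)$. Every unbiased estimator $M$ of $g$ satisfies
\begin{equation}\label{eq:main}
 V_\theta(M)\ \ge\ v^2/J^S\ \ge\ v^2/J^R .
\end{equation}
The first inequality is an equality precisely when $M$ is the spectral measure of
$g(\theta)I+cL^S$ for some real $c$.
\end{theorem}

If $J=0$, then $D=0$ and unbiasedness forces $v=0$; we then read $v/J$ and
$v^2/J$ as $0$.
The statement in \cite{tm} prints $\theta I$ for $g(\theta)I$, but the proof
there has $g(\theta)$.

For the Quantum Koike (QK) inequality, put
\[
 \Delta_{\delta,k}f(\theta)=\delta^{-k}\sum_{i=0}^k(-1)^{k-i}\binom ki f(\theta+i\delta)
 \qquad(k=1,\dots,r).
\]
Let $L^S_k$ and $L^R_k$ belong to $D_k=\Delta_{\delta,k}\rho_\theta$, let
$\bf v$ be the column vector with entries $\Delta_{\delta,k}g(\theta)$, and let
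\begin{equation}\label{eq:K}
 K^S_{ij}=\Re\,\tr(\rho L^S_iL^S_j),\qquad
 K^R_{ij}=\tr(\rho L^R_i(L^R_j)^\dagger).
\end{equation}

\begin{theorem}[{\cite[Theorem 2]{tm}}]\label{th:qk}
Every unbiased estimator $M$ of $g$ satisfies
\[
 V_\theta(M)\ge{\bf v}^\dagger(K^S)^{-1}{\bf v},\qquad
 V_\theta(M)\ge{\bf v}^\dagger(K^R)^{-1}{\bf v},
\]
with generalized inverses.
The first inequality is an equality precisely when $M$ is the spectral measure of
$g(\theta)I+\sum_ka_kL^S_k$ for some $a\in\mathbb R^r$.
\end{theorem}

If the $L^S_k$ are unbounded, the last sentence is understood as in
Remark \ref{rem:core}: each real combination is taken to be essentially
self-adjoint on $\ran\sr$, and is identified with its closure.
The real part in (\ref{eq:K}) is absent from \cite{tm}, but it is needed
(Section \ref{sec:qubit}).

\subsection{A model with a vector valued parameter}

Let $\Theta\subset\mathbb R^m$, and let $M$ be a POVM on $\mathbb R^m$ which
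estimates $\theta$. Its MSE is the matrix
\[
 V_\theta(M)_{ij}=\int(\gamma^i-\theta^i)(\gamma^j-\theta^j)\,\tr(\rho M(d\gamma)).
\]
Let $D_k$ be the difference $\Delta^{t_k}_{\delta_k}\rho_\theta$ in the $k$-th
coordinate, and define $K^S$ and $K^R$ by (\ref{eq:K}).
The information matrices of \cite{tm} are $J^S=K^S$ and $J^R=\overline{K^R}$.
We write ${\rm Sp}$ for the trace on $\mathbb C^m$, and ${\rm Spabs}$ for the sum
of the moduli of the eigenvalues.

\begin{theorem}[{\cite[Theorem 5]{tm}}]\label{th:vec}
If each component of $M$ is unbiased and $G$ is a real positive definite matrix,
then
\begin{align*}
 \Sp GV_\theta(M)&\ge\Sp G(J^S)^{-1},\\
 \Sp GV_\theta(M)&\ge\Sp G(J^R)^{-1}+{\rm Spabs}\,\Im\,G(J^R)^{-1}.
\end{align*}
\end{theorem}

\section{Examples}\label{sec:ex}

In both examples, $g(\theta)=\theta$ and the true value is $0$.

\subsection{A qubit model}\label{sec:qubit}

With the Pauli matrices and $\delta=1/4$, let
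\[
 \rho_\theta=\tfrac12\big(I+\theta\sigma_x+\tfrac12\theta(\theta-\delta)\sigma_y
 +\tfrac12\sigma_z\big),\qquad|\theta|\le\tfrac12 .
\]
For $r=2$ we find $L^S_1=\sigma_x$, $L^S_2=\sigma_y$ and ${\bf v}^\dagger=(1,0)$.
The measurement of $\sigma_x$ is unbiased and has MSE $1$, which is the first
bound of Theorem \ref{th:qk}.
Since $\tr(\rho\sigma_x\sigma_y)=\sqrt{-1}/2$, omitting the real part in
(\ref{eq:K}) would give the false bound $4/3$.

\subsection{A model whose SLD is not unique}

The equality condition of Theorem \ref{th:main} can fail without uniqueness of
the SLD.
Take an orthonormal basis $e_k$ of $L^2[0,1]$ consisting of real smooth functions
with compact support in $(0,1)$.
Let $\rho=\sum p_k|e_k\rangle\langle e_k|$ be a state with $p_k>0$ and
$\sum p_k\|e_k''\|^2<\infty$.
Let $L_+$ and $L_-$ be the operator $-\sqrt{-1}\,d/dy$ with periodic and with
antiperiodic boundary conditions.
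They give the same $B=L_\pm\sr$.
Put $J=\tr(BB^\dagger)$, $\epsilon=2/(2+J)$, $\Theta=\{0,\pm\epsilon\}$ and
\[
 \rho_0=\rho,\qquad
 \rho_{\pm\epsilon}=\frac{\rho+(\sr\pm B)(\sr\pm B)^\dagger}{2+J}.
\]
For $t=1/2$ and $\delta=2\epsilon$, both $L_+$ and $L_-$ solve the SLD equation.
Their first and third moments vanish in each $e_k$, so the spectral measures of
$L_+/J$ and $L_-/J$ are unbiased, with MSE $1/J$.
The average of these two measurements therefore attains the bound.
It is not projection valued, because the two spectra are disjoint and it assigns
$I/2$ to each.

\section{Proofs}\label{sec:proof}

Let $M$ be a POVM on $\mathbb R^m$, let $x=x(\gamma)$ be a continuous complex
function of the outcome, and let $B$ be a Hilbert-Schmidt operator.
(For Theorems \ref{th:main} and \ref{th:qk}, $m=1$ and $x=\gamma$.)
Our square is
\begin{equation}\label{eq:square}
 W=(x\sr-B)(x\sr-B)^\dagger
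  =|x|^2\rho-\big(\bar xB\sr+x\sr B^\dagger\big)+BB^\dagger .
\end{equation}
For a bounded Borel set $\Omega$, put
\[
 Q_\Omega(M,B)=\int_\Omega\tr\big(W\,M(d\gamma)\big),
\]
where the right hand side of (\ref{eq:square}) is integrated term by term.
Each term is the integral of a bounded function against a finite complex measure.

\begin{lemma}\label{lem:pos}
$Q_\Omega(M,B)\ge0$.
\end{lemma}
{\bf Proof.} \
If $x$ is replaced by a step function, the integral becomes a finite sum of terms
$\tr(W_jM(\Omega_j))$ with $W_j\ge0$.
On $\Omega$, $x$ is a uniform limit of step functions.
\hfill$\Box$

\medskip
Thus $Q_\Omega$ increases with $\Omega$. Let $Q(M,B)\in[0,\infty]$ be its limit
along balls which exhaust $\mathbb R^m$.
The next lemma says when it vanishes (compare \cite{ozawa}).

\begin{lemma}\label{lem:zero}
Let $m=1$ and $x=\gamma$. Let $A$ be self-adjoint with spectral measure $E$, and
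let $B=A\sr$ be Hilbert-Schmidt. Then $Q(E,B)=0$.
Conversely, if $\ran\sr$ is a core of $A$ and $Q(M,B)=0$, then $M=E$.
\end{lemma}
{\bf Proof.} \
With the bounded operator $X_\Omega=\int_\Omega x\,M(dx)$, we have
\begin{equation}\label{eq:quad}
 Q_\Omega(M,B)=\int_\Omega x^2\,\tr(\rho M(dx))
 -2\Re\,\tr(B^\dagger X_\Omega\sr)+\tr(B^\dagger M(\Omega)B).
\end{equation}
For $M=E$ we have $X_\Omega\sr=E(\Omega)B$, so (\ref{eq:quad}) equals
$(1-2+1)\tr(B^\dagger E(\Omega)B)=0$.

Conversely, let $Q(M,B)=0$.
By Lemma \ref{lem:pos}, $B$ minimizes (\ref{eq:quad}) among all Hilbert-Schmidt
operators, for every bounded $\Omega$.
The gradient in $B$ therefore vanishes, that is, $M(\Omega)B=X_\Omega\sr$.
For $u\in\ran\sr$ and $z\notin\mathbb R$, this says that, on bounded sets,
\[
 M(dx)(A-z)u=(x-z)M(dx)u .
\]
Dividing by $x-z$ and integrating over $\mathbb R$ in the weak sense, we get
\[
 \Big(\int\frac{M(dx)}{x-z}\Big)(A-z)u=u .
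\]
The vectors $(A-z)u$ are dense, because $\ran\sr$ is a core.
Hence the bounded operator in parentheses is $(A-z)^{-1}=\int(x-z)^{-1}E(dx)$.
A finite measure on $\mathbb R$ is determined by its Stieltjes transform, so
$\langle w,M(\cdot)w\rangle=\langle w,E(\cdot)w\rangle$ for all $w\in\cal H$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{th:main}}

Subtracting a constant from $g$ and from the outcome, we may assume
$g(\theta)=0$. Take $x=\gamma$.
Unbiasedness gives $\int x\,\tr(DM(dx))=v$.
By (\ref{eq:B}) and (\ref{eq:square}), for the SLD and the RLD alike,
\begin{equation}\label{eq:identity}
 V_\theta(M)-2cv+c^2J=Q(M,cB)\ge0\qquad(c\in\mathbb R).
\end{equation}

{\it The bound.}
The minimum of the left hand side, attained at $c=v/J$, is $V_\theta(M)-v^2/J$.
Hence $V_\theta(M)\ge v^2/J$.

{\it The equality.}
It follows that $V_\theta(M)=v^2/J^S$ if and only if $Q(M,cB^S)=0$ for some $c$.
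By Lemma \ref{lem:zero}, this means that $M$ is the spectral measure of $cL^S$.

{\it The comparison.}
By (\ref{eq:B}), the squares (\ref{eq:square}) for $B^R$ and for $B^S$ differ
only in their last terms.
Integrating them against the spectral measure $E$ of $L^S$ gives
\[
 J^R-J^S=Q(E,B^R)-Q(E,B^S)=Q(E,B^R)\ge0 .
\]
\hfill$\Box$

\begin{remark}\rm
In finite dimension the resolvent is not needed either.
Let $p>0$ be the least eigenvalue of $\rho$, and let $A=(v/J^S)L^S=\sum_yyE_y$ be
the spectral decomposition.
Since $(x-A)\rho(x-A)\ge p\,(x-A)^2$, (\ref{eq:identity}) gives
\[
 V_\theta(M)-v^2/J^S\ \ge\ p\sum_y\int(x-y)^2\,\tr(E_yM(dx)).
\]
If the left hand side is zero, then $M(\Omega)E_y=0$ for $y\notin\Omega$, and
hence $M(\Omega)E_y=E_y$ for $y\in\Omega$.
Summing over $y$ yields $M(\Omega)=\sum_{y\in\Omega}E_y$.
\end{remark}

\subsection{Proof of Theorem \ref{th:qk}}

Again let $g(\theta)=0$ and $x=\gamma$.
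Take $B=\sum_ka_kB_k$, where $B_k=L_k^\dagger\sr$, and $a$ is real for the SLD and
complex for the RLD.
For the RLD we have $B_k\sr=\sr B_k^\dagger=D_k$.
So in both cases $B\sr+\sr B^\dagger=2\sum_k(\Re a_k)D_k$ and
$\tr(BB^\dagger)=a^\dagger Ka$, and therefore
\[
 V_\theta(M)-2\Re\,a^\dagger{\bf v}+a^\dagger Ka=Q(M,B)\ge0 .
\]
We may assume $V_\theta(M)<\infty$.
Since the left hand side is bounded below in $a$, $\bf v$ is orthogonal to
$\ker K$, and $Ka={\bf v}$ has a solution.
There the left hand side takes its minimum,
$V_\theta(M)-{\bf v}^\dagger K^{-1}{\bf v}$.
This minimum is zero if and only if $Q(M,B)=0$ for some $a$, and for the SLD
Lemma \ref{lem:zero} applies with $A=\sum_ka_kL^S_k$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{th:vec}}

We may assume that $V=V_\theta(M)$ is finite.
Take $B=\sum_ka_kB_k$ and $x=\sum_ku_k(\gamma^k-\theta^k)$, with $a$ and $u$ real
for the SLD and complex for the RLD.
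Unbiasedness gives $\int x\,\tr(D_kM(d\gamma))=u_k$, so
\[
 u^\dagger Vu-2\Re\,a^\dagger u+a^\dagger Ka=Q(M,B)\ge0 .
\]
As before, every $u$ is orthogonal to $\ker K$.
Thus $K$ is invertible, and $a=K^{-1}u$ gives $V\ge K^{-1}$.
For the SLD this proves the claim.

For the RLD we finish in the usual way (\cite{holevo}).
Let $Z=(J^R)^{-1}$. Since $V$ is real, both $V\ge\bar Z$ and $V\ge Z$ hold. Hence
\[
 \sqrt G\,(V-\Re Z)\sqrt G\ \ge\ \pm N,\qquad N=\sqrt{-1}\,\sqrt G\,(\Im Z)\sqrt G .
\]
Taking the trace in an eigenbasis of the hermitian matrix $N$, we obtain
$\Sp G(V-\Re Z)\ge{\rm Spabs}\,N={\rm Spabs}\,\Im\,GZ$.
Finally, $\Sp G\,\Re Z=\Sp GZ$, because $\Im Z$ is antisymmetric.
\hfill$\Box$

\section{Discussions}\label{sec:discuss}

The earlier proofs of (\ref{eq:main}) are not long, and the gain lies in the
number of separate arguments.
The reduction to an observable, the Schwarz inequality and the comparison of the
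two informations have been replaced by one fact, that a product of two positive
operators has non-negative trace.
Since only one non-negative quantity is discarded, the equality condition
requires only one vanishing criterion.

The proof also avoids two technical matters.
It never forms the operator $\int_{\mathbb R}\gamma M(d\gamma)$, which in
infinite dimension need not be self-adjoint.
Nor does it divide by the probability of an outcome, so $M$ need not have a
density.

Unbiasedness served only to evaluate the middle term of the square.
For an estimator with bias $b$, (\ref{eq:identity}) holds with
$v=\Delta^t_\delta(g+b)(\theta)$.
Applied to $\rho_\theta^{\otimes n}$, this is the inequality from which the
asymptotic Theorems 3 and 4 of \cite{tm} start.
We have not changed the limiting arguments which follow it there.

\end{document}
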